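# Turing Completeness and In-Context Universality of One Linear Attention Head with Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-Thought (CoT) generation lets a shallow Transformer carry out a long computation by feeding each output back as a new token. A standard theoretical model of this process is one linear attention head whose outputs are appended to the prompt unchanged. It has no softmax, feedforward network or decoding step, and it is known to run linear recursions such as gradient descent and temporal difference learning. This paper determines its computational power. We prove that a head of constant width with 0/1 weights is Turing complete. It simulates $T$ machine steps in $O(T^2)$ CoT steps with uniformly bounded tokens, and polynomial CoT with bounded tokens captures exactly the class $\mathsf P$. At fixed width, we show that the simulation must be approximate. For space $S$, exact simulation with constant overhead is possible at width $O(\sqrt S)$, which is nearly optimal. Finally, the statistics that one head can estimate in context to any requested accuracy are exactly the computable functions of the second moments of the data.

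## 1 Introduction

Chain-of-Thought (CoT, Wei et al., 2022) generation allows a Transformer of fixed depth to spend more computation on harder inputs. With enough steps, Transformers can simulate Turing machines (Pérez et al., 2021; Merrill and Sabharwal, 2024). This has since been shown for softmax attention (Jiang et al., 2025; Brösamle and Eckstein, 2026), for linear attention with token decoding (arXiv:2612.39772), and for softmax Transformers whose thoughts are continuous vectors (Yin and Gao, 2026). Every such proof that we know uses a non-polynomial operation, such as hard or softmax attention, a ReLU, or the selection of a discrete token. These operations let the network read a symbol, branch on it, and discard numerical error.

The theory of in-context learning often works with a barer model, a single linear attention head with a residual connection (von Oswald et al., 2023). Huang et al. (2025) append its outputs to the prompt and obtain multi-step gradient descent. Xie et al. (2026) show that the same loop performs batch temporal difference (TD) learning. In both works the context defines a matrix, and each CoT step applies that matrix once.

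This leaves open what else the model can compute. Its tokens are polynomials in the prompt, so none of the operations above is available. Indeed, we show that a head of fixed width cannot reproduce the states of a general machine exactly, under any encoding. One might therefore expect the model to be confined to numerical iterations. We prove that it is universal.

We make three contributions. First, we extend the mechanism of Xie et al. (2026) by letting generated tokens edit the matrix that CoT iterates. This compiles any polynomial iteration into a prompt, and it simulates space-bounded machines exactly at nearly optimal width. Second, we prove Turing completeness at constant width, with bounded tokens and quadratic overhead. The main ingredient is a polynomial clock that raises its own precision as the computation proceeds. Third, we characterize what a head can estimate in context. The class includes the optimal action values of an empirical Markov decision process, although the head contains no maximum.

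## 2 Background

**Notation.** Vectors are columns, $e_i$ is the $i$-th standard basis vector, and $\|\cdot\|$ is the maximum norm. We write $x^+$ for the value of $x$ after one iteration of a map. A polynomial, matrix or prompt is *rational* if its coefficients or entries are.

### 2.1 Linear Attention and CoT

A *head* of width $D$ is a pair $P,Q\in\mathbb R^{D\times D}$. It acts on a matrix $Z$ with $D$ rows by
$$\mathcal F(Z)\doteq Z+PZ(Z^\top QZ).$$
Starting from a prompt $Z_0$, CoT generation appends the last output column:
$$Z_{k+1}\doteq\begin{bmatrix}Z_k&\mathcal F(Z_k)_{[:,-1]}\end{bmatrix}.$$
The *token* $z_k$ is the last column of $Z_k$. With $G_k\doteq Z_kZ_k^\top$,
$$z_{k+1}=z_k+PG_kQz_k,\qquad G_{k+1}=G_k+z_{k+1}z_{k+1}^\top.\tag{1}$$
A *readout* is a fixed linear function of the token.

This is the model of Xie et al. (2026), with their factor $1/n$ absorbed into $P$. There $n$ is the number of context columns and does not change during generation. In our main theorem $n$ is also independent of the input, so the two conventions differ by a constant scaling of $P$.

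### 2.2 Machines and Inputs

Turing machines are deterministic and may have several tapes. An input $b\in\{0,1\}^N$ has the code
$$\langle b\rangle\doteq\sum_{i=1}^N(90+9b_i)\,100^{-i}\in[0,1].$$
Its decimal digits are nine times the bits of the self-delimiting sequence $1,b_1,1,b_2,\dots,1,b_N,0,0,\dots$.

A prompt is *bitwise* if its $i$-th column, for $i\le N$, depends only on $i$ and $b_i$, and these columns are followed by one or more columns that do not depend on the bits.

## 3 A Linear Head with CoT Can Implement Rank-One Programs

In the construction of Xie et al. (2026), $P$ annihilates every generated token. The matrix $I+PG_kQ$ in (1) then stays constant, which is why CoT repeats one TD update. Without this restriction, a generated token $z$ adds $(Pz)(Q^\top z)^\top$ to that matrix. We organize these edits into programs.

**Definition 1.** A *rank-one program* has a register $x\in\mathbb R^r$, finitely many matrices $M_i\in\mathbb R^{r\times r}$, initial values for all of them, and $\ell$ lines executed cyclically. Each line has one of the forms
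$$\text{apply: }\ x\leftarrow M_ix,\qquad\qquad\text{write: }\ M_i\leftarrow M_i+(Ux)(Vx)^\top,$$
where $U,V$ are constant matrices belonging to that line. Each $M_i$ is applied on exactly one line. A *pass* is one execution of all the lines.

Batch TD is such a program, with register $(1,w)$, one apply line and no writes.

Our head depends only on $m\doteq\ell r$. Split a token as $z=(y,\alpha,\beta)$ with $y,\alpha,\beta\in\mathbb R^{3m}$, and split $y=(s,u,v)$ with $s,u,v\in\mathbb R^m$. Define 0/1 matrices of width $9m$ by
$$Pz\doteq\big((u,0,0)+\alpha,\ 0,\ 0\big),\qquad Q^\top z\doteq\big((v,0,0)+\beta,\ 0,\ 0\big).\tag{2}$$

**Theorem 1.** *For every rank-one program there are a prompt with $3m+1$ columns for the head (2) and a readout whose value at $z_k$ is the register after $k$ lines, for all $k\ge0$. The last prompt column is the initial register padded with zeros, and the other columns do not depend on it. The prompt is rational if the program is. The tokens are bounded if the register is.*

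Section B.1 contains the proof. A write, an apply and the opposite write together multiply two coordinates and leave the matrix as it was. This gives the following consequence.

**Corollary 1.** *For every rational polynomial map $\Psi:\mathbb R^p\to\mathbb R^p$ there are a head of the form (2), an integer $\ell$ and a readout $R$ such that $Rz_k=\Psi^{\lfloor k/\ell\rfloor}(x_0)$ for all $k$ and $x_0$. The prompt has $x_0$ in $p$ entries of its last column and fixed rational entries elsewhere. Uniformly bounded orbits give uniformly bounded tokens.*

Section B.2 contains the proof.

## 4 Exact Simulation with a Known Space Bound

We first let the width depend on the space used by the machine. The tape can then be kept in the edited matrix, which has quadratically many entries.

**Theorem 2.** *For every Turing machine there are constants $c,\ell$ with the following property. For all $S\ge N\ge1$ there are a head of width at most $c\sqrt S$, a bitwise prompt for inputs of length $N$, and a readout $R$ such that:*

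1. *All prompt columns and tokens have integer entries in $[-c,c]$.*
2. *The vector $Rz_{\ell t}$ is the one-hot code of the machine's state after $t$ steps, provided the machine has stayed within $S$ consecutive cells of each tape, including the input cells.*

Section C.1 contains the proof. The width is optimal up to a factor $\sqrt{\log S}$, already for a language that is decidable in linear space.

**Proposition 1.** *Suppose a head of width $D$ receives a bitwise prompt with integer entries of magnitude $N^{O(1)}$, and its tokens determine whether the two halves of the input are equal. Then $D=\Omega(\sqrt{N/\log N})$.*

Section C.2 contains the proof. One could hope to keep the width fixed by allowing arbitrary real entries. The next result rules this out for exact simulation.

**Proposition 2.** *Fix a head, a scalar readout $R$ and a finite set $\mathcal A\subset\mathbb R$. Consider all real prompts, of all lengths, for which $Rz_k\in\mathcal A$ for every $k$. Together they produce only finitely many sequences $(Rz_k)_{k\ge0}$.*

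Section C.3 contains the proof. In particular, if a flag is exactly $0$ before halting and exactly $1$ afterwards, then the finite halting times are bounded by a constant.

## 5 Turing Completeness with an Unknown Space Bound

Following Siegelmann and Sontag (1995), we store a stack of bits $\sigma_1\sigma_2\cdots$ in the digits of one number, here $\sum_i9\sigma_i10^{-i}$. Pushing and popping are affine once the top bit is known, and the top bit is obtained by rounding. Iterating the polynomial
$$h(y)\doteq3y^2-2y^3$$
rounds approximately. However, each later pop multiplies the remaining error by ten, so no fixed number of iterations is enough.

The simulation must therefore wait longer and longer between machine steps. It cannot time these waits with an exact on/off signal. Applied to the tails of a single CoT, Proposition 2 shows that such a signal is eventually periodic. We will use gates that leak, and make the leak shrink faster than the stacks can amplify it.

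**Definition 2.** A *rounded iteration* consists of a rational polynomial map $f:\mathbb R^p\times\mathbb R^{p'}\times\mathbb R^e\to\mathbb R^p$ with $p'\le p$, a rational point $x_0$, and a parameter set $\mathcal G\subseteq[-1,1]^e$. The first $p'$ coordinates of $x$ are *tested*, and $\lfloor x\rceil\in\{0,1\}^{p'}$ records which of them are at least $1/2$. A *pseudo-orbit* for $g\in\mathcal G$ is a finite or infinite sequence $x_0,x_1,\dots$ with
$$\big\|x_j-f(x_{j-1},\lfloor x_{j-1}\rceil,g)\big\|\le\delta_j\quad(j\ge1),\qquad\delta_j\doteq100^{-j-1}.$$
The iteration is *robust* if every point of every pseudo-orbit lies in $[-2,2]^p$ and has its tested coordinates within $1/9$ of $\{0,1\}$.

By the Weierstrass theorem, we can fix a rational polynomial $\rho$ with
$$0.98\le\rho\le2\ \text{ on }[-2,2],\qquad\rho\le0.99\ \text{ on }[-2,0.6],\qquad\rho\ge1.9\ \text{ on }[0.7,2].$$
For a large integer $K$, the *clock* has real variables $\omega,a,\bar a$ and a complex variable $\zeta$, stored as two reals:
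$$\begin{aligned}\omega^+&=\omega-K\omega^3,&\zeta^+&=(1-\omega^2/2+\mathrm i\omega)\,\zeta,\\a^+&=\rho(\operatorname{Im}\zeta)\,a(1-a),\qquad&\bar a^+&=\rho(-\operatorname{Im}\zeta)\,\bar a(1-\bar a).\end{aligned}\tag{3}$$
It starts from $\omega_0=K^{-2}$, $\zeta_0=1$ and $a_0=\bar a_0=0.99^{K^2}/100$. Its *gates* are
$$\lambda\doteq1-(1-a)^{17},\qquad\bar\lambda\doteq1-(1-\bar a)^{17}.$$

The point $\zeta$ rotates ever more slowly. Let $\Phi_t$ be its accumulated angle at iteration $t$. *Day* $j$ is the set of $t$ with $\Phi_t\in[2\pi j,2\pi(j+1))$. *Hours $i$ to $i'$* of that day are those $t$ with $\Phi_t-2\pi j\in[i\pi/12,\,i'\pi/12)$. Put
$$L_j\doteq\tfrac{\pi}{12}K(K+2\pi j),\qquad\varepsilon_j\doteq17\cdot0.99^{L_j}.$$

**Lemma 1.** *For all sufficiently large $K$, the clock is bounded, its gates lie in $[0,1]$, and the following hold on every day $j$.*

1. *Each hour contains between $0.9L_j$ and $1.1L_j$ iterations.*
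2. *We have $\bar\lambda\le\varepsilon_j$ in hours 0 to 12, and $\lambda\le\varepsilon_j$ in hours 12 to 24.*
3. *We have $\lambda\ge0.99$ in hours 6 to 9, and $\bar\lambda\ge0.99$ in hours 18 to 21.*

Section D.1 contains the proof. The gates drive three blocks $X,B\in\mathbb R^p$ and $Y\in\mathbb R^{p'}$:
$$\begin{aligned}X^+&=(1-\lambda)X+\lambda B,\\Y^+&=(1-\lambda)h(Y)+\lambda B_{1:p'},\\B^+&=(1-\bar\lambda)B+\bar\lambda f(X,Y,g).\end{aligned}\tag{4}$$
Here $h$ acts coordinatewise, and initially $X=B=x_0$ and $Y=(x_0)_{1:p'}$. In the first half of a day, $X$ and $Y$ copy $B$. In the second half, $Y$ converges to the rounded bits and $B$ receives the next point. Let $\Psi$ be the rational polynomial map given by (3), (4) and $g^+=g$.

**Lemma 2.** *Fix a robust rounded iteration and take $K$ sufficiently large. Then the orbits of $\Psi$ are bounded uniformly in $g\in\mathcal G$. For each $g$ there is an infinite pseudo-orbit such that, throughout day $j$, the block $X$ lies within $\delta_j$ of the segment joining $x_{j-1}$ and $x_j$, where $x_{-1}\doteq x_0$. Day $j$ begins after $O(j^2)$ iterations.*

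Section D.2 contains the proof. Applying Lemma 2 to a stack machine, and then Corollary 1 to $\Psi$, yields our main result.

**Theorem 3.** *For every Turing machine there are a head of the form (2), a rational prompt with one designated entry, a readout $R$ and a constant $C$ with the following property. For every $N$ and $b\in\{0,1\}^N$, if the designated entry is set to $\langle b\rangle$, then:*

1. *We have $\|z_k\|\le C$ for all $k$.*
2. *If the machine does not accept $b$, then $|Rz_k|\le1/10$ for all $k$, and $Rz_k\to0$.*
3. *If it accepts $b$ within $T$ steps, then $|Rz_k-1|\le1/10$ for all $k\ge C(N+T+1)^2$, and $Rz_k\to1$.*

*A second readout reports rejection in the same way. The conclusions also hold with a bitwise prompt in place of the designated entry.*

Section D.3 contains the proof. The prompt carries no bound on time, space or required precision. Taking a universal machine gives a single head that is Turing complete.

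Say that a head *efficiently decides* a language if the following hold. Its weights, readout and prompt are rational, and the input enters through one entry $\langle b\rangle$. Its tokens are uniformly bounded. After polynomially many steps, its readout stays within $1/10$ of the membership bit.

**Corollary 2.** *The languages that linear heads efficiently decide are exactly those in $\mathsf P$.*

**Corollary 3.** *There is a fixed head with 0/1 weights for which it is undecidable whether a given rational prompt generates bounded tokens. It is also undecidable whether a fixed readout converges to zero.*

Section D.4 contains both proofs. The first also shows that $O(k\log k)$ bits of precision suffice for $k$ steps. The second shows that convergence guarantees like those of Xie et al. (2026) cannot be extended to a decidable criterion for all heads and prompts.

## 6 Universality of In-Context Estimation

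We now return to prompts made of data. For $\xi_1,\dots,\xi_n\in[-1,1]^d$, let $\widehat G\doteq\frac1n\sum_j\xi_j\xi_j^\top$. Let $\mathcal G_d$ be the set of all such matrices, over all $n$. A *data prompt* is
$$Z_0=\begin{bmatrix}E\xi_1/\sqrt n&\cdots&E\xi_n/\sqrt n&Z\end{bmatrix},$$
where the embedding $E$ and the nonempty block $Z$ are fixed rational matrices.

Call $\varphi:\mathcal G_d\to\mathbb R$ *computable* if some algorithm, given $i$, outputs a rational polynomial within $2^{-i}$ of $\varphi$ on $\mathcal G_d$. By Lemma 4, this covers the restriction of every function on the cube that is computable in the usual sense of computable analysis.

**Theorem 4.** *For $\varphi:\mathcal G_d\to\mathbb R$, the following are equivalent.*

1. *The function $\varphi$ is computable.*
2. *There are a rational head, a data prompt, a rational readout $R$ and a computable function $k(\cdot)$ such that $|Rz_k-\varphi(\widehat G)|\le2^{-i}$ for all datasets, all $i$ and all $k\ge k(i)$.*

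*When they hold, the head can be taken of the form (2), with uniformly bounded tokens.*

Section E.1 contains the proof. The same head and the same fixed columns serve every sample size and every accuracy. Vector-valued $\varphi$ are handled by running copies in parallel.

For example, let $\xi_t$ consist of the one-hot codes of $(S_t,A_t)$ and $S_{t+1}$, together with a reward $R_{t+1}\in[-1,1]$. Then $\widehat G$ contains the transition frequencies and the normalized reward sums. Dividing by the visit frequencies, floored at a fixed positive rational, gives an empirical Markov decision process. For a rational discount below one, value iteration shows that its optimal action values are computable. The architecture that Xie et al. (2026) use for policy evaluation therefore also suffices for control. Theorem 4 guarantees a computable rate, and we do not claim an efficient one.

## 7 Related Works

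Turing completeness of Transformers was proved for hard attention by Pérez et al. (2021), and Merrill and Sabharwal (2024) identify polynomial CoT with $\mathsf P$. Giannou et al. (2023) program looped Transformers through the prompt. Yau et al. (2024) express machines with bounded computation histories by linear attention with many heads.

The closest results are two recent preprints. The preprint arXiv:2612.39772 gives a machine-checked proof that one-layer linear-attention Transformers are Turing complete under CoT decoding with exact rational arithmetic. Yin and Gao (2026) prove Turing equivalence and characterize $\mathsf P$ for softmax Transformers with continuous thoughts. Our results go further in three respects:

- (i) We remove softmax, feedforward networks and decoding simultaneously, leaving only the polynomial recursion (1).
- (ii) We show that exact simulation is impossible in this model at fixed width, and replace it by a simulation that controls its own error.
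- (iii) We characterize the estimators available from real-valued in-context data.

Our compiler builds on the identification of CoT with an iterated update by Huang et al. (2025) and Xie et al. (2026). Reading linear attention as a matrix edited by outer products is due to Katharopoulos et al. (2020) and Schlag et al. (2021). Irie et al. (2022) study matrices that generate their own edits.

Section 5 borrows several ideas from analog computation. The stack encoding is from Siegelmann and Sontag (1995). Alternating two registers under a clock is from Branicky (1995), and $h$ is the purification polynomial of McWeeny (1960). Our gates use the familiar delay in a slow passage through a bifurcation. Finiteness arguments like that of Proposition 2 are standard for polynomial automata (Benedikt et al., 2017).

Other smooth systems are known to be universal. They include sigmoidal networks with exponential slowdown (Kilian and Siegelmann, 1996), trigonometric maps on unbounded domains (Koiran and Moore, 1999), polynomial differential equations (Graça et al., 2008; Bournez et al., 2017), and analytic maps of compact manifolds (Cardona et al., 2022). These do not apply to (1), since their maps, including the time-one maps of the flows, are not polynomial. Bournez (2026) obtains the primitive recursive functions from polynomial maps that are given an external step-size parameter. Lemma 2 needs no input-dependent parameter of this kind, and it has bounded orbits and quadratic overhead.

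## 8 Conclusion

One linear attention head with CoT is a universal computer. Generated tokens can edit the matrix that CoT iterates, which yields every polynomial iteration, and a polynomial clock supplies the rounding that the architecture lacks.

Our results concern expressive power. They use special weights and soft prompts, and we make no claim that training finds them. At fixed width the precision must grow, because with bounded $p$-bit tokens the state in (1) has only $O(p+\log k)$ bits. We do not know whether the quadratic overhead in Theorem 3 is necessary.

## References

- M. Benedikt, T. Duff, A. Sharad, J. Worrell. Polynomial automata: Zeroness and applications. LICS, 2017.
- O. Bournez. Primitive recursion without composition: Dynamical characterizations, from neural networks to polynomial ODEs. Preprint, 2026.
- O. Bournez, D. Graça, A. Pouly. Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. J. ACM, 2017.
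- M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. Theor. Comput. Sci., 1995.
- M. Brösamle, S. Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079, 2026.
- R. Cardona, E. Miranda, D. Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. IMRN, 2022.
- A. Giannou et al. Looped transformers as programmable computers. ICML, 2023.
- D. Graça, M. Campagnolo, J. Buescu. Computability with polynomial differential equations. Adv. Appl. Math., 2008.
- J. Huang, Z. Wang, J. D. Lee. Transformers learn to implement multi-step gradient descent with chain of thought. ICLR, 2025.
- K. Irie, I. Schlag, R. Csordás, J. Schmidhuber. A modern self-referential weight matrix that learns to modify itself. ICML, 2022.
- H. Jiang, M. Hahn, G. Zetzsche, A. W. Lin. Softmax transformers are Turing-complete. Preprint, 2025.
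- A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. ICML, 2020.
- J. Kilian, H. Siegelmann. The dynamic universality of sigmoidal neural networks. Inf. Comput., 1996.
- P. Koiran, C. Moore. Closed-form analytic maps in one and two dimensions can simulate universal Turing machines. Theor. Comput. Sci., 1999.
- Linear-attention transformers are Turing complete: A machine-checked proof in Lean 4. arXiv:2612.39772, 2026.
- R. McWeeny. Some recent advances in density matrix theory. Rev. Mod. Phys., 1960.
- W. Merrill, A. Sabharwal. The expressive power of transformers with chain of thought. ICLR, 2024.
- J. Pérez, P. Barceló, J. Marinković. Attention is Turing-complete. JMLR, 2021.
- M. Pour-El, J. I. Richards. *Computability in Analysis and Physics*. Springer, 1989.
- I. Schlag, K. Irie, J. Schmidhuber. Linear transformers are secretly fast weight programmers. ICML, 2021.
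- H. Siegelmann, E. Sontag. On the computational power of neural nets. J. Comput. Syst. Sci., 1995.
- J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
- J. Wei et al. Chain-of-thought prompting elicits reasoning in large language models. NeurIPS, 2022.
- H. Whitney. Elementary structure of real algebraic varieties. Ann. Math., 1957.
- Z. Xie, X. Liu, R. Chandra, S. Zhang. Convergence and emergence of in-context reinforcement learning with chain of thought. arXiv:2605.07123, 2026.
- M. Yau et al. Learning linear attention in polynomial time. Preprint, 2024.
- P. Yin, X.-S. Gao. Turing equivalence and characterizing P with chain of continuous thought softmax transformers. arXiv:2612.05083, 2026.

## A Auxiliary Lemmas

**Lemma 3** (Hilbert's basis theorem and Whitney, 1957). *The common real zero set of any family of polynomials in finitely many variables has finitely many connected components.*

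**Lemma 4** (Effective Weierstrass theorem; Pour-El and Richards, 1989, Chapter 0). *If $\varphi$ is a computable real function on $[-1,1]^e$, then some algorithm, given $i$, outputs a rational polynomial that is uniformly within $2^{-i}$ of $\varphi$.*

**Lemma 5.** *The polynomial $h$ maps $[-1/8,9/8]$ into $[0,1]$. If $\beta\in\{0,1\}$ and $|y-\beta|\le1/8$, then $|h(y)-\beta|\le|y-\beta|/2$.*

*Proof.* We have $h(y)=y^2(3-2y)\ge0$ for $y\le3/2$, and $1-h(y)=h(1-y)$. This gives the first claim. For $|y|\le1/8$ we have $h(y)\le\frac18\cdot\frac{13}4|y|\le|y|/2$. The case $\beta=1$ follows by symmetry. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 1

Number the lines modulo $\ell$, starting from $0$. Split $\mathbb R^m$ into $\ell$ blocks of length $r$, and let $J_a\in\mathbb R^{m\times r}$ embed $\mathbb R^r$ as block $a\bmod\ell$.

Let $N_a$ be the matrix applied on line $a$, with $N_a=I$ for a write line. Let $N_a^{(k)}$ be its value after $k$ lines. For a write line $a$ with matrices $U_a,V_a$, let $c(a)$ be the line on which its target is applied. Define
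$$W_0\doteq\sum_aJ_{a+1}N_a^{(0)}J_a^\top,\qquad\bar U\doteq\sum_{a\text{ write}}J_{c(a)+1}U_aJ_a^\top,\qquad\bar V\doteq\sum_{a\text{ write}}J_{c(a)}V_aJ_a^\top,$$
$$H\doteq\begin{bmatrix}W_0&0&0\\\bar U&0&0\\\bar V&0&0\end{bmatrix}\in\mathbb R^{3m\times3m}.$$
The prompt consists of the columns $(0,(H-I)e_j,e_j)$ for $1\le j\le3m$, followed by $((J_0x_0,0,0),0,0)$.

The range of $P$ lies in the $y$-block, so every token has the form $z_k=(y_k,0,0)$. A column $z$ contributes $(Pz)\langle Q^\top z,z_k\rangle$ to (1). The first $3m$ columns together contribute $(H-I)y_k$. The token $z_i$ contributes $(u_i\langle v_i,s_k\rangle,0,0)$. Hence
$$y_{k+1}=Hy_k+\Big(\sum_{i\le k}u_iv_i^\top s_k,\ 0,\ 0\Big).$$
Thus $u_{k+1}=\bar Us_k$ and $v_{k+1}=\bar Vs_k$. Since $u_0=0$, we obtain
$$s_{k+1}=W_ks_k,\qquad W_{k+1}=W_k+(\bar Us_k)(\bar Vs_k)^\top.\tag{5}$$

Let $x_k$ be the register after $k$ lines. We claim that
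$$s_k=J_kx_k,\qquad W_k=\sum_aJ_{a+1}N_a^{(k)}J_a^\top.$$
This holds for $k=0$. If it holds for $k$, then (5) gives $s_{k+1}=J_{k+1}N_k^{(k)}x_k=J_{k+1}x_{k+1}$. On an apply line $\bar Us_k=0$, so $W$ is unchanged. On a write line $W$ changes by $J_{c(k)+1}(U_kx_k)(V_kx_k)^\top J_{c(k)}^\top$, which is the prescribed change of $N_{c(k)}$. This proves the claim.

The readout is $\sum_aJ_a^\top s$. Each token is linear in $(s_{k-1},s_k)$, which gives boundedness. ∎

**Extra columns.** A further column $(0,(p,0,0),(q,0,0))$, placed anywhere before the last one, adds $pq^\top$ to $W_0$. So any rank-one term of an initial matrix $M_i$ can be supplied by a column of its own.

### B.2 Proof of Corollary 1

**Lemma 6.** *If $U^2=0$ and $VU=0$, then three lines perform $x\leftarrow x+\langle Vx,x\rangle\,Ux$ on every pass.*

*Proof.* Use a new matrix $M$, initially $I$, and the lines
$$M\leftarrow M+(Ux)(Vx)^\top,\qquad x\leftarrow Mx,\qquad M\leftarrow M+(-Ux)(Vx)^\top.$$
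The second line makes the stated update. It leaves $Ux$ and $Vx$ unchanged, so the third line restores $M=I$. ∎

Keep one register coordinate $x_\circ$ equal to $1$. Lemma 6 then gives two operations, in which the target is disjoint from the operands.

- To add the inner product of two blocks to coordinate $t$, let $Ux=x_\circ e_t$, and let $Vx$ be the first block placed at the position of the second.
- To add $x_a$ times a block to a target block, let $Ux$ be the block placed at the target, and let $Vx=x_\circ e_a$.

A constant linear map is an apply line whose matrix is never written.

Now take an arithmetic circuit for $\Psi$ and give each gate a scratch coordinate, initially zero. Evaluate the gates in order by these operations. A final linear line moves the outputs into the first $p$ coordinates and clears the scratch coordinates. During pass $t$, the first $p$ coordinates equal $\Psi^t(x_0)$, and every other coordinate is one of finitely many fixed polynomials of $\Psi^t(x_0)$. Theorem 1 completes the proof. ∎

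## C Proofs in Section 4

### C.1 Proof of Theorem 2

We describe one tape with symbols $0,1$. In general, code the symbols by bit strings and use one matrix for each tape and each bit of the code.

Let $\nu=\lceil\sqrt S\rceil$. Store cell $j$ in entry $(j\bmod\nu,\ j\bmod(\nu+1))$ of a matrix $A\in\{0,1\}^{\nu\times(\nu+1)}$. By the Chinese remainder theorem, any $S$ consecutive cells get distinct entries.

The register holds the constant $1$, the one-hot state $q$, one-hot vectors $\pi,\chi$ for the row and column of the scanned cell, and a constant number of scratch blocks. One pass does the following.

1. Apply the identity plus a copy of $A$ that maps the block $\chi$ into a scratch block $y$. This sets $y=A\chi$.
2. Compute the scanned symbol $\sigma=\langle\pi,y\rangle$.
3. Compute the next state, the written symbol $\sigma'$, and indicators $\mu_{-1},\mu_0,\mu_1$ of the head movement. These are fixed integer polynomials in $(q,\sigma)$.
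4. Compute $(\sigma'-\sigma)\pi$ and write $A\leftarrow A+(\sigma'-\sigma)\pi\chi^\top$.
5. Compute $\sum_i\mu_i\Pi^i\pi$, where $\Pi$ is the cyclic shift, and do the same for $\chi$. Store the new $q,\pi,\chi$ and clear the scratch blocks.

By Section B.2, this takes $\ell=O(1)$ lines and $r=O(\nu)$ coordinates, and all values are bounded integers. Theorem 1 gives a head of width $9\ell r=O(\sqrt S)$. Choose the symbol code so that each input bit affects one matrix entry. That entry is supplied by an extra column, so the prompt is bitwise. ∎

### C.2 Proof of Proposition 1

For $w\in\{0,1\}^{N/2}$, let $G(w)$ be the contribution of the first $N/2$ columns to $G_0$ when the input begins with $w$. It takes at most $N^{O(D^2)}$ values. Suppose $G(w)=G(w')$ with $w\ne w'$. Then the inputs $ww$ and $w'w$ have the same $(G_0,z_0)$, and hence the same tokens by (1). This contradicts the hypothesis. Therefore $N^{O(D^2)}\ge2^{N/2}$. ∎

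### C.3 Proof of Proposition 2

By (1), $Rz_k=\phi_k(G_0,z_0)$ for a polynomial $\phi_k$ in $D^2+D$ variables. For every prompt under consideration, $(G_0,z_0)$ lies in the common zero set of the polynomials $\prod_{a\in\mathcal A}(\phi_k-a)$, $k\ge0$. By Lemma 3, this set has finitely many connected components. On each component, every $\phi_k$ is continuous with values in $\mathcal A$, so it is constant. Each component thus determines one sequence. ∎

## D Proofs in Section 5

### D.1 Proof of Lemma 1

In this proof, $o(1)$ tends to zero as $K\to\infty$, uniformly in $t$ and $j$.

**Rotation.** The sequence $\omega_t$ is positive and decreasing, and $K\omega_t^2\le K^{-3}$. Each iteration multiplies $|\zeta|^2$ by $1+\omega^4/4$. Since $K\omega_t^3=\omega_t-\omega_{t+1}$, we have $\sum_t\omega_t^4\le\omega_0^2/K$. Hence $1\le|\zeta_t|\le1.01$ for large $K$.

Moreover,
$$\Phi_{t+1}-\Phi_t=(1+o(1))\,\omega_t,\qquad\frac1{\omega_{t+1}}-\frac1{\omega_t}=\frac{K\omega_t}{1-K\omega_t^2}=(1+o(1))\,K\omega_t.$$
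Summing gives $1/\omega_t=(1+o(1))K(K+\Phi_t)$. In particular $\Phi_t\to\infty$, because otherwise $\omega_t$ would be bounded away from zero. On day $j$ we have $K+\Phi_t=(1+o(1))(K+2\pi j)$, so each hour contains $(1+o(1))L_j$ iterations. This proves part 1. Note also that $L_j\le1.1L_{j-1}$.

**Closing.** Since $0<\rho\le2$, both $a$ and $\bar a$ stay in $(0,1/2]$. So the gates lie in $[0,1]$, with $\lambda\le17a$ and $\bar\lambda\le17\bar a$.

From hour 10 of one day to hour 2 of the next, $\sin\Phi\le1/2$, so $a^+\le0.99a$. Hours 10 to 12 contain at least $L_j$ iterations. Hence $a\le0.99^{L_j}$ in hours 12 to 24.

The same argument applies to $\bar a$ twelve hours later. For $j\ge1$, it has decayed for at least $1.8L_{j-1}\ge L_j$ iterations when day $j$ begins, and it keeps decaying until hour 14. For $j=0$ it starts below $0.99^{L_0}$. This proves part 2.

**Opening.** Considering the cases $a\le0.01$ and $a>0.01$ gives, at every iteration,
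$$\min(a^+,0.01)\ge0.97\min(a,0.01).\tag{6}$$
Call hours 3 to 9 the growth window of $a$. There $\operatorname{Im}\zeta\ge0.7$, and the cases $a\le1/4$ and $a>1/4$ give
$$a^+\ge\min(1.4a,\ 1/4).\tag{7}$$
Both inequalities also hold for $\bar a$, whose growth window is hours 15 to 21.

We show by induction that each variable is at least $1/4$ from the middle of each of its windows to the end. First, at the start of a window on day $j$, the variable is at least $0.01\cdot0.97^{21L_j}$:

- For the first window, at most $16.5L_0$ iterations have passed, and $K^2\le4L_0$. So (6) and the initial value give the bound.
- For a later window, the previous one ended 18 hours earlier with value at least $1/4$. At most $19.8L_j$ iterations have passed, so (6) again gives the bound.

The first half of the window contains at least $2.7L_j$ iterations. Since $0.97^{21}\cdot1.4^{2.7}>1.3$, inequality (7) brings the variable to at least $\min(0.01\cdot1.3^{L_j},1/4)=1/4$ and keeps it there. Finally, $1-(3/4)^{17}>0.99$. This proves part 3. ∎

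### D.2 Proof of Lemma 2

Let $C_f\ge3$ bound both the norm and the Lipschitz constant of $f$ on $[-3,3]^{p+p'}\times[-1,1]^e$. In the error estimates below, constants in $O(\cdot)$ depend only on $C_f$. Since $L_j\ge K^2/4+Kj$, taking $K$ large makes each error $O(L_j\varepsilon_j)$ at most $\delta_{j+1}/2$, simultaneously for all $j$.

Let $x_j$ be the value of $B$ at the start of day $j$. We prove by induction that, at this time:

- the sequence $x_0,\dots,x_j$ is a pseudo-orbit;
- $\|X-x_{j-1}\|\le\delta_j/2$;
- $Y\in[-1/8,9/8]^{p'}$.

These hold for $j=0$. Assume them for $j$, and put $\beta=\lfloor x_j\rceil$. By robustness, $x_{j-1}$ and $x_j$ lie in $[-2,2]^p$, and the tested part of $x_j$ is within $1/9$ of $\beta$.

As long as $(X,Y)\in[-3,3]^{p+p'}$, convexity of the update gives $\|B\|\le C_f$. The estimates below keep $(X,Y)$ in this box at the next iteration, so they hold all day by induction on the iteration.

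**Hours 0 to 12.** Here $\bar\lambda\le\varepsilon_j$, so $B$ moves by at most $2C_f\varepsilon_j$ per iteration. Thus $\|B-x_j\|=O(L_j\varepsilon_j)$.

The block $X$ is a convex combination of its value at the start of the day and these values of $B$. It is therefore within $\delta_j$ of the segment joining $x_{j-1}$ and $x_j$. After hours 6 to 9, its starting value has weight at most $0.01^{2.7L_j}\le\varepsilon_j$. Hence, at hour 12,
$$\|X-x_j\|=O(L_j\varepsilon_j).\tag{8}$$

By Lemma 5, $h(Y)\in[0,1]^{p'}$, so $Y$ stays in $[-1/8,9/8]^{p'}$. The first iteration after hour 6 begins has $\lambda\ge0.99$ and gives
$$\|Y^+-\beta\|\le0.01+\tfrac19+O(L_j\varepsilon_j)\le\tfrac18.$$
Lemma 5 and convexity preserve the bound $1/8$ until hour 12.

**Hours 12 to 24.** Here $\lambda\le\varepsilon_j$, so $X$ moves by at most $2C_f\varepsilon_j$ per iteration, and (8) persists. By Lemma 5,
$$\|Y^+-\beta\|\le\tfrac12\|Y-\beta\|+2C_f\varepsilon_j.$$
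So $Y$ stays within $1/8$ of $\beta$, and it is within $O(\varepsilon_j)$ of $\beta$ from hour 18 on. From then on,
$$\|f(X,Y,g)-f(x_j,\beta,g)\|=O(L_j\varepsilon_j).$$
At the end of the day, $B$ is a convex combination of these values of $f$ and its own value at hour 18. By part 3 of Lemma 1, the latter has weight at most $\varepsilon_j$. Therefore
$$\|x_{j+1}-f(x_j,\beta,g)\|=O(L_j\varepsilon_j)\le\delta_{j+1}.$$
Together with (8) and the bound on $Y$, this closes the induction.

All variables are bounded uniformly in $g$. With $K$ now fixed, day $j$ begins after at most $27\sum_{i<j}L_i=O(j^2)$ iterations. ∎

### D.3 Proof of Theorem 3

A *stack machine* has a finite control and finitely many stacks. Each stack holds an infinite bit sequence, initially all zero. At step $j=1,2,\dots$, the machine reads its state and the top bits. It then changes state and, on each stack, pushes a bit, pops, or does nothing.

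One stack is the *input stack*. It is never pushed, but it can be *reloaded*, which replaces its contents by $1,b_1,\dots,1,b_N,0,0,\dots$. The others are *work stacks*. Call the machine *careful* if:

- no work stack has ever been popped more often than it has been pushed;
- the input stack is not popped before the first reload, and after a reload at step $j$ it is popped at most $j$ times before the next reload.

Encode a configuration by the one-hot state and one number $\sum_i9\sigma_i10^{-i}$ per stack. Each stack value lies in $[0,1]$ and within $1/10$ of its top bit. With $g=\langle b\rangle$, the operations are
$$\text{push }\sigma:\ x\mapsto\frac{x+9\sigma}{10},\qquad\text{pop with top bit }\sigma:\ x\mapsto10x-9\sigma,\qquad\text{reload}:\ x\mapsto g.$$
Let all coordinates be tested. If $\beta\in\{0,1\}^p$ describes a state and top bits, let $f_\beta(x,g)$ be the affine map that outputs the next one-hot state and performs the selected operations. Otherwise let $f_\beta=0$. Set
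$$f(x,y,g)\doteq\sum_\beta f_\beta(x,g)\prod_{i:\beta_i=1}y_i\prod_{i:\beta_i=0}(1-y_i).$$

**Lemma 7.** *For a careful machine, this rounded iteration is robust. Along every pseudo-orbit, $\lfloor x_j\rceil$ gives the true state and top bits, and the state coordinates of $x_j$ have error at most $\delta_j$.*

*Proof.* Suppose the roundings of $x_0,\dots,x_{j-1}$ are correct. Then the first $j$ steps use the true affine maps, so the state coordinates of $x_j$ have error at most $\delta_j$.

Consider the perturbation added to a stack at step $i\le j$. Either a later reload has erased it, or it has been multiplied by $10^\Delta$, where $\Delta$ counts pops minus pushes in steps $i+1,\dots,j$. For a work stack, $\Delta$ is at most its height after step $i$, which is at most $i$. For the input stack, the last reload, if any, occurred at a step no later than $i$, so again $\Delta\le i$. The total error is thus at most
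$$\sum_{i\ge1}10^i\,100^{-i-1}=\frac1{900}.$$
Since $1/10+1/900<1/9$, the point $x_j$ meets the robustness conditions and rounds correctly. ∎

A careful machine can simulate the given Turing machine as follows. It uses fixed-length codes and bottom markers on its work stacks. For $i=2,4,8,\dots$, it writes $i$ in unary, reloads, and copies $i$ bits from the input stack. Writing the counter takes at least $i$ steps, so the second condition holds. It stops once the copy contains a $0$ in an odd position, and otherwise discards the copy. This recovers $b$ in $O(N+1)$ steps.

It then simulates each tape by two work stacks with constant overhead. On halting, it idles forever in an accepting or a rejecting state. If the Turing machine halts within $T$ steps, this happens after $O(N+T+1)$ steps.

Apply Lemmas 7 and 2 with $\mathcal G$ the set of all input codes, and then apply Corollary 1 to $\Psi$. Let $R$ read the coordinate of $X$ that belongs to the accepting state. Uniformly bounded orbits give part 1.

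On day $j$, this coordinate is within $\delta_j$ of a convex combination of its values in $x_{j-1}$ and $x_j$. Those values have error at most $\delta_{j-1}$ and $\delta_j$, and they are exact for $j=0$. This gives part 2. It also gives part 3, since day $j$ begins after $O(j^2)$ CoT steps. The argument for rejection is identical.

For a bitwise prompt, begin each pass with a line that sets $g\leftarrow\langle b\rangle x_\circ$. The corresponding matrix entry is a sum of $N$ terms, and the $i$-th depends only on $i$ and $b_i$. Supply each term by an extra column. ∎

### D.4 Proofs of Corollaries 2 and 3

Theorem 3 shows that every language in $\mathsf P$ is efficiently decided. Conversely, simulate (1) while rounding the prompt and every token to $p$ binary places. Let $e_k$ be the largest error up to token $k$.

While $e_k\le1$, the true and computed Gram matrices have entries $O(k+1)$ and differ by $O((k+1)e_k)$. Hence
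$$e_{k+1}\le C'(k+1)e_k+2^{-p}$$
for a constant $C'$. So $p=O(k\log k)$ keeps the readout error below any fixed constant for $k$ steps. This is a polynomial-time algorithm, which proves Corollary 2.

For Corollary 3, use a machine with an undecidable acceptance problem. Add to $\Psi$ a coordinate $w$ with
$$w_0=0,\qquad w^+=1+2X_{\mathrm{acc}}^2\,w,$$
where $X_{\mathrm{acc}}$ is the accepting coordinate. If the machine does not accept, the multiplier is at most $0.02$, so the tokens are bounded. If it accepts, the multiplier is eventually at least $1.62$, so $w\to\infty$ and the tokens are unbounded. Also, $X_{\mathrm{acc}}\to0$ exactly when the machine does not accept. ∎

## E Proofs in Section 6

### E.1 Proof of Theorem 4

Assume statement 2. We have $G_0=E\widehat GE^\top+ZZ^\top$, and $z_0$ is fixed. By (1), $Rz_{k(i)}$ is a rational polynomial in $\widehat G$ that can be computed from $i$. So $\varphi$ is computable.

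Now assume statement 1. The function $\varphi$ is bounded, so after rescaling the readout we may suppose $|\varphi|\le1/2$. For each $i\ge1$, we can compute a polynomial $p_i$ with dyadic coefficients and $|p_i-\varphi|\le2^{-i}$ on $\mathcal G_d$. In particular, $|p_i|\le1$ there.

**Evaluating the approximations.** Allowing repeated monomials, write
$$p_i(g)=2^c\sum_{\nu=1}^M\pm2^{-c'}m_\nu(g),\qquad c\ge0,\quad M\le2^{c'},$$
where each $m_\nu$ is a product of entries of $g$. Use three real coordinates $\tau,\sigma,o$, initially zero, and the instructions
$$(\tau,\sigma)\leftarrow(1,0),\quad\tau\leftarrow1,\quad\tau\leftarrow\tau/2,\quad\tau\leftarrow\tau g_{ab},\quad\sigma\leftarrow\sigma\pm\tau,\quad\sigma\leftarrow2\sigma,\quad o\leftarrow\sigma.$$
A computable list of $I_i$ instructions resets $(\tau,\sigma)$, accumulates the sum in $\sigma$, doubles it $c$ times, and stores $p_i(g)$ in $o$. In exact arithmetic, all three coordinates stay in $[-1,1]$.

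Let a careful stack machine, which never uses its input stack, work in stages. In stage $i$ it computes this list and waits until its step count is at least $I_i+i$. It then issues the instructions through its state, with idle steps allowed between them. Add $\tau,\sigma,o$ as untested coordinates to the rounded iteration of Section D.3, and take $\mathcal G=\mathcal G_d$. Lemma 7 still applies to the tested coordinates.

Each instruction is 2-Lipschitz on $(\tau,\sigma)$, and idle steps do not amplify errors. From the reset in stage $i$ until the next reset, the error in $(\tau,\sigma)$ along any pseudo-orbit is therefore at most
$$2^{I_i}\sum_{j\ge I_i+i}\delta_j\le2^{-i}.$$
The same bound holds for $o$ from its assignment in stage $i$ until its next assignment. Before their first assignments, the errors are at most $\sum_j\delta_j$. So the iteration is robust, and $|o-\varphi(g)|\le2^{1-i}$ at all steps after stage $i$.

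The step at which stage $i$ ends is computable and independent of $g$. By Lemma 2, the $o$-coordinate of $X$ converges to $\varphi(g)$ uniformly and at a computable rate, and the orbits of $\Psi$ are uniformly bounded.

**Loading the data.** Add register blocks $y,\chi,\kappa\in\mathbb R^d$, initially $y=0$, $\chi=e_1$ and $\kappa=0$, and start from $g=0$. Begin each pass by applying the identity plus a copy of $\widehat G$ that maps the block $\chi$ into $y$. Each term $\xi_j\xi_j^\top/n$ of this copy is supplied by an extra column. That column has the form $E\xi_j/\sqrt n$ for a fixed 0/1 matrix $E$.

The rest of the pass applies the following polynomial map, compiled as in Section B.2:

- Replace column $a$ of $g$ by $g_a+\chi_a(y-g_a)$, for each $a$.
- Shift $\chi$ cyclically, shift a $1$ into $\kappa$, and clear $y$.
- Replace the remaining state $w$ by $w+\kappa_d(\Psi_g(w)-w)$, where $\Psi_g$ is the map (3)–(4) with parameter $g$.

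During the first $d$ passes, $\kappa_d=0$, so $w$ stays at its initial value while $g$ is filled. From then on $g=\widehat G$ and $\kappa_d=1$, so each pass applies $\Psi_{\widehat G}$. Theorem 1 now gives statement 2, with a head of the form (2) and uniformly bounded tokens. ∎
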